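# Universal Environments for Predictive State Representations with Options

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that acts through options and records only their last observations sees a new dynamical system, an option-level *view* of its environment. Wolfe and Singh (2006) showed that, for a natural class of options, a view has rank no larger than the environment. We ask the converse question: which families of systems are views of a single finite-rank environment, up to arbitrarily small error? We show that the least rank of such an environment equals, within a factor depending only on the number of observations, the least dimension of a convex cone that realizes the whole family. Seven primitive actions always suffice. A collection of convex state spaces fits into one environment exactly when it has finite box dimension. It follows that there is no universal linear predictive state representation (PSR). More strongly, no countable collection of finite-dimensional cones realizes all systems of rank at most 44 with seven actions and three observations.

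---

The size of a linear PSR (Littman et al., 2002) is the rank of the system-dynamics matrix $\mathcal D$. Wolfe and Singh (2006) introduced the corresponding matrix $\mathcal D^\Omega$ for a set of options $\Omega$, and proved that $\operatorname{rank}(\mathcal D^\Omega)\le\operatorname{rank}(\mathcal D)$ for a class of options that ignore what happened before they began. Even in this class an option has infinitely many parameters, so one environment has a great variety of views. For example, a single POMDP with $n+1$ states has among its views every $n$-state POMDP with a given observation set. Is there likewise a finite-rank environment that can be made to look like any linear PSR of rank $n$?

In this paper we characterize the families that share an environment, and deduce that the answer is no. Counting parameters does not settle the question, because systems with fixed rank, actions and observations have only finitely many. The main step is a construction that places an *arbitrary* convex state space, with all of its operations, inside a PSR of comparable rank. Small PSRs therefore contain more shapes than any one finite-dimensional model can hold.

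## 1. Background and Definitions

A *system* has a finite action set $A$, a finite observation set $O$ with $|O|\ge2$, and a prediction $p(h)$ for each sequence $h=a_1o_1\dots a_ko_k$. This is the probability of the observations of $h$ when its actions are taken from the start. We identify a system with its system-dynamics matrix (Singh et al., 2004). Its rank is the least $n$ for which
$$p(h)=bM_he,\qquad M_h=M_{a_1o_1}\cdots M_{a_ko_k},$$
for some row vector $b$, column vector $e$ and $n\times n$ matrices $M_{ao}$.

An *option* (Sutton et al., 1999) is a possibly randomized policy with a termination condition. We use the class considered by Wolfe and Singh. The policy depends only on the history since the option began, and termination is a deterministic function of the observations since it began. We require termination with probability one. A finite set $\Omega$ of options gives a system $\mathcal D^\Omega$ whose actions are the options and whose observations are their last observations.

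We call $\mathcal E$ a *view* of $\mathcal D$ if $\mathcal E=\mathcal D^\Omega$ for some $\Omega$, up to renaming actions and discarding observations that never occur. We say that $\mathcal D$ *hosts* $\mathcal E$ if there is a sequence of views of $\mathcal D$ whose predictions converge to those of $\mathcal E$ for every $h$. For a family $\mathcal F$ of systems with observation set $O$, let $\operatorname{host}(\mathcal F)$ be the least rank of a system that hosts every member. The members may have different numbers of actions.

### 1.1. Cones and Instruments

By a *cone* we mean a closed convex cone $K\subset\mathbb R^n$ with nonempty interior, together with a column vector $e$ such that $xe>0$ for all nonzero $x\in K$. Its *states* are the $x\in K$ with $xe=1$; they form a compact set. An *instrument* is a tuple of matrices $J=(J_o)_{o\in O}$ with
$$KJ_o\subset K,\qquad \sum_oJ_oe=e .$$
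Applied in state $x$, it emits $o$ with probability $xJ_oe$ and moves to $xJ_o/(xJ_oe)$.

The cone *realizes* a system, from the state $b$, if $p(h)=bM_he$ where each $(M_{ao})_{o\in O}$ is an instrument. Orthants realize POMDPs, and cones of positive semidefinite matrices realize quantum models. Let $\operatorname{cone}(\mathcal F)$ be the least dimension of a cone that realizes every member of $\mathcal F$. Both $\operatorname{cone}(\mathcal F)$ and $\operatorname{host}(\mathcal F)$ may be infinite.

It is standard that a system of rank $n$ is realized by a cone of dimension $n$ (Heller, 1965; Jaeger, 2000). In a minimal representation, take the closed cone generated by the vectors $bM_h$. These span $\mathbb R^n$, which gives $\sum_oM_{ao}e=e$. Every $x$ in the cone satisfies $0\le xM_he\le xe$, so $xe=0$ forces $x=0$ by minimality.

## 2. Hosting a Family of Systems

We begin with the case in which the hidden state can simply be shown to the agent.

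**Example:** Consider a POMDP with states $0,1,\dots,n$ that starts in state $0$. The action *peek* displays the state, *goto* $j$ moves to state $j$, and *say* $o$ emits $o$. To imitate action $a$ of any $n$-state POMDP, an option peeks, samples an observation $o$ and a next state $j$ from that POMDP's law for $a$, goes to $j$, and says $o$. On seeing state $0$, it first samples from the initial distribution. Thus every $n$-state POMDP with observations $O$ is a view of one system of rank at most $n+1$. □

A general cone has no instrument that displays the state, so this method is unavailable. Nevertheless, hosts and cones turn out to be equivalent. One direction is a geometric form of the calculation in Lemma 3 of Wolfe and Singh (2006).

**Lemma 1.** *If $K$ realizes $\mathcal D$ and $\mathcal D$ hosts $\mathcal E$, then $K$ realizes $\mathcal E$.*

*Proof.* Fix an option. If it terminates exactly at the end of $h$, let $c(h)$ be the product of its action probabilities along $h$; otherwise let $c(h)=0$. Put
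$$T_o=\sum_{h\text{ ending in }o}c(h)M_h .$$
For a state $x$, the sum of $c(h)xM_he$ over $|h|\le k$ is the probability of terminating within $k$ steps from $x$. Hence the series converges, $KT_o\subset K$, and $e-\sum_oT_oe$ is nonnegative on $K$. Summing over the runs of successive options shows that option-level predictions are obtained by multiplying these matrices between $b$ and $e$.

Tuples with these two properties form a compact set. Passing to a subsequence of views, we find such a tuple $(T_{ao})_{o\in O}$ for each action of $\mathcal E$, with $p_{\mathcal E}(h)=bT_he$. The deficit $d_a=e-\sum_oT_{ao}e$ satisfies
$$bT_hd_a=p_{\mathcal E}(h)-\sum_op_{\mathcal E}(hao)=0 .$$
Adding the matrix $d_ab$ to one of the $T_{ao}$ therefore produces an instrument and changes no vector $bT_h$. □

The proof applies equally to stochastic termination, so our negative results hold for those options too. The converse is our main construction.

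**Theorem 2.** *Let $K$ be a cone of dimension $n\ge2$ and let $b$ be a state. There is a system with seven actions, observations $O\cup\{\bot\}$ and rank at most $(|O|+13)n-1$ that hosts every system with observations $O$ realized by $K$ from $b$.*

The host lets the agent type a word describing a tuple of matrices, and then ask for it to be applied. Most words do not describe instruments, and applying them would give negative probabilities. The host must dilute those words with noise, while leaving valid words almost untouched. The set of valid words can be as complicated as the boundary of $K$, yet the distinction must be made in small rank.

**The Gate:** For words over $\{1,\dots,5\}$, define $\kappa(\emptyset)=0$ and $\kappa(wa)=(a+\kappa(w))/10$. For real $\alpha,\beta$ and integers $s\ge0$, put
$$g(w,s)=2500\cdot300^{|w|}\Big[\big(\kappa(w)-\cos2\pi s\alpha\big)^2+32^s\sin^2\pi s\beta\Big].$$
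Lemma 6 in the Appendix shows that for *every* set $L$ of words containing $\emptyset$, we can choose $\alpha,\beta$ so that
$$g(w,s)\ge3^{|w|}\ \text{ for all }s\quad(w\notin L),\qquad\qquad\inf_sg(w,s)=0\quad(w\in L).\tag{1}$$

*Proof of Theorem 2.* We describe instruments by words, define the host, bound its rank, and give the options.

*Words.* Fix an interior state $z$, and let $J^0$ be the instrument with $J^0_o=ez/|O|$. Let
$$Z=\Big\{(y_o)\in(\mathbb R^n)^O:\sum_oy_oe=0\Big\},\qquad m=\dim Z=n|O|-1 .$$
The instruments are the tuples $J^0+\Delta$, where $\Delta$ ranges over a compact convex set $\mathcal I$ of linear maps $\mathbb R^n\to Z$. Since $z$ is interior, $\mathcal I$ contains all maps of operator norm at most some $\rho>0$. Fix an injective $S:\mathbb R^n\to Z$ with $\|S\|\le\rho$.

In an orthonormal basis of $Z$, let $G_1$ be the cyclic shift, let $G_2$ swap the first two coordinates, and let $G_3$ add the first coordinate to the second. Let $G_4$ and $G_5$ multiply the first coordinate by $3$ and by $-1/2$. The numbers $3^i(-1/2)^j$ with $i,j\ge0$ are dense in $\mathbb R$. So the closed semigroup generated by these five matrices contains all permutation, diagonal and elementary matrices, and hence all matrices.

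The maps $\Delta_w=SG_w$ are therefore dense among linear maps $\mathbb R^n\to Z$, and $\|\Delta_w\|\le3^{|w|}\rho$. Apply (1) to $L=\{w:\Delta_w\in\mathcal I\}$, and define
$$J(w,s)=J^0+\frac{\Delta_w}{1+g(w,s)} .$$
This is always an instrument. For $w\in L$ this follows from convexity, and for $w\notin L$ the second term has norm at most $\rho$. Since $\mathcal I$ is the closure of its interior, the $\Delta_w$ with $w\in L$ are dense in $\mathcal I$. By (1), the $J(w,s)$ are dense among all instruments.

*The host.* A configuration is a triple $(x,w,s)$ with $x$ a state of $K$. The initial configuration is $(b,\emptyset,0)$. Five actions append a letter to $w$, and the action *tick* increases $s$ by one. These six actions emit $\bot$. For the seventh action, *commit*, put
$$f(w,s)=300^{-|w|}32^{-s},\qquad\sigma(w,s)=10^{-4}f(w,s)\big(1+g(w,s)\big).$$
Since $0\le\kappa\le5/9$, we have $0<\sigma\le10^{-4}\big(1+2500((14/9)^2+1)\big)<1$. With probability $\sigma$, commit applies the instrument $J(w,s)$ to $x$. Otherwise it emits $\bot$ and leaves $x$ unchanged. In both cases it resets $(w,s)$ to $(\emptyset,0)$. This defines a system.

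*The rank.* Let $F(w,s)\in\mathbb R^{13}$ list the four functions
$$1,\quad\cos2\pi s\beta,\quad\sin2\pi s\beta,\quad f,$$
and the products of $32^{-s}$ with the nine functions
$$1,\ \ \kappa,\ \ \kappa^2,\ \ \cos2\pi s\alpha,\ \ \sin2\pi s\alpha,\ \ \kappa\cos2\pi s\alpha,\ \ \kappa\sin2\pi s\alpha,\ \ \cos4\pi s\alpha,\ \ \sin4\pi s\alpha .$$
Their span contains $\sigma$ and is preserved by the substitutions $w\mapsto wa$ and $s\mapsto s+1$. Define
$$\Phi(x,w,s)=\big(F(w,s)\otimes x,\ \ f(w,s)\,x\Delta_w\big)\in\mathbb R^{13n+m}.$$

We claim that for each action and observation, the probability of the observation times the next value of $\Phi$ is a fixed linear function of the current value. For the first six actions, this follows from the substitution property and $\Delta_{wa}=\Delta_wG_a$. For commit, the probability times the next state of $K$ is
$$(1-\sigma)x\quad\text{for }\bot,\qquad\qquad\sigma\,xJ^0_o+10^{-4}f\,(x\Delta_w)_o\quad\text{for }o\in O .$$
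Both are linear in $\Phi$, and $\Phi(x,\emptyset,0)$ is linear in $x$, so the claim follows. The constant $1=xe$ is also linear in $\Phi$. Hence the host has a linear representation of dimension $13n+m$.

*The options.* Given $(w,s)$, consider the option that types $w$, ticks $s$ times and commits, repeating until it sees an observation other than $\bot$. Each attempt succeeds with probability $\sigma(w,s)>0$, whatever $x$ is, and a failed attempt leaves $x$ unchanged. The option therefore terminates with probability one and applies exactly $J(w,s)$. These instruments are dense, and predictions are continuous in the instruments. □

An option can also choose $(w,s)$ at random from a finite list, which gives any convex combination of the $J(w,s)$. Every instrument in the interior of $J^0+\mathcal I$ arises this way. Thus each system in Theorem 2 becomes an *exact* view once its instruments are mixed with any positive amount of $J^0$. Theorem 9 in the Appendix shows that limits cannot be avoided altogether, even for $n=3$.

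**Corollary 3.** *For every family $\mathcal F$ of systems with observations $O$,*
$$\operatorname{cone}(\mathcal F)\ \le\ \operatorname{host}(\mathcal F)\ \le\ (|O|+13)\big(\operatorname{cone}(\mathcal F)+1\big).$$

*Proof.* The first inequality follows from Lemma 1 and Section 1.1. For the second, suppose $K$ realizes $\mathcal F$. A member with initial state $b$ is also realized by $\mathbb R_+\oplus K$, from the fixed state $(1,0)$, through the maps $(t,x)\mapsto(0,(tb+x)M_{ao})$. Apply Theorem 2 to this cone. □

## 3. Universal PSRs

We now ask when many different state spaces fit into one host. Let $\mathcal X_r$ be the set of compact convex bodies in $\mathbb R^r$ that contain the unit ball and lie in the ball of radius $r$, both centered at the origin. It is compact under the Hausdorff distance $d_H$. For $B\in\mathcal X_r$, let $K_B$ be the cone whose states are the points $(1,v)$ with $v\in B$. By John's ellipsoid theorem, every cone of dimension $r+1$ has this form in suitable coordinates.

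For nonempty $\mathcal K\subset\mathcal X_r$, let $d(\mathcal K)$ be the least $d\ge1$ such that, for every $0<\varepsilon\le1/2$, the set $\mathcal K$ can be partitioned into at most $\varepsilon^{-d}$ parts of diameter at most $\varepsilon$. This number is finite exactly when $\mathcal K$ has finite upper box dimension. One example is a family that depends in a Lipschitz way on finitely many bounded parameters.

**Theorem 4.** *Let $\mathcal F$ consist of all systems with observations $\{0,1\}$ that are realized by some $K_B$ with $B\in\mathcal K$. Then $H=\operatorname{host}(\mathcal F)$ is finite if and only if $d=d(\mathcal K)$ is finite. In that case, for an absolute constant $c$,*
$$d\le c\,H^2\log H\qquad\text{and}\qquad H\le c\,r^3d\log2r .$$

*Proof.* Lemmas 7 and 8 in the Appendix give these bounds with $\operatorname{cone}(\mathcal F)$ in place of $H$. Apply Corollary 3. □

**The Planar Case:** The space $\mathcal X_2$ has infinite box dimension (cf. Dudley, 1974). To see this, place $k\ge6$ equally spaced points on the circle of radius 2. For each subset, take its convex hull with the unit disc. This gives $2^k$ bodies at mutual distance at least $2-2\cos(2\pi/k)\ge k^{-2}$.

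By Theorem 4, the systems of rank at most 3 with two observations have no common finite-rank host. Those of rank at most 2 do have one, since the quadrant realizes them all. This argument uses systems with arbitrarily many actions. Theorem 2 removes that need, because it packs each planar body into a single system of fixed size.

**Theorem 5.** *For every countable collection of cones, there is a system with rank at most 44, seven actions and three observations that none of them realizes. Consequently, for every countable collection of finite-rank systems, there is such a system that none of them hosts.*

*Proof.* For a cone $C$, let $\mathcal K(C)$ be the set of $B\in\mathcal X_2$ such that $C$ realizes every two-observation system that $K_B$ realizes from $(1,0)$. By Lemma 7, $\mathcal K(C)$ has finite upper box dimension, and so does its closure.

For $B_0\in\mathcal X_2$ and $0<t<1$, the map $B\mapsto(1-t)B_0+tB$ sends $\mathcal X_2$ into itself and fixes $B_0$. It multiplies distances by $t$, as one sees from support functions. So every ball in $\mathcal X_2$ contains a scaled copy of $\mathcal X_2$ and has infinite box dimension. Hence $\mathcal K(C)$ is nowhere dense.

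By the Baire category theorem, some $B$ lies outside $\mathcal K(C)$ for every $C$ in the collection. Let $\mathcal D_B$ be the host given by Theorem 2 for $K_B$, the state $(1,0)$ and $O=\{0,1\}$. Its rank is at most $15\cdot3-1=44$. If $C$ realized $\mathcal D_B$, Lemma 1 would give $B\in\mathcal K(C)$, a contradiction.

For the second statement, choose a cone realizing each of the given systems and use Lemma 1 again. □

Continuous parameters do not help. By Lemma 8, a family of cones with finite box dimension can be replaced by one cone. Theorem 5 therefore also holds for any countable union of such families.

## 4. Related Work

Wolfe and Singh (2006) bounded the rank of a view. Corollary 3 replaces that necessary condition by a characterization for families. We know of no earlier study of which families share a host.

Separations between cones have mostly been studied for processes without actions. Some finite-rank processes have no hidden Markov model; the probability clock of Jaeger (2000) is an example. Monràs and Winter (2014) and Srinivasan et al. (2020) asked whether quantum models suffice. Fanizza et al. (2022) showed that they do not, using rank-3 processes that force exponential or power cones, and proposed larger families of cones to study. Theorem 5 shows that, with actions, every countable family fails, whatever its geometry. Their examples have smaller rank and need no actions, so they are not special cases of ours.

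Lemma 7 uses cone factorizations in the sense of Gouveia, Parrilo and Thomas (2013). Parameter counting shows that generic polygons need large polyhedral lifts (Fiorini et al., 2012) and large semidefinite lifts (Gouveia, Robinson & Thomas, 2013). Briët et al. (2015) count by discretizing bounded factorizations. Lemma 7 extends this type of argument to arbitrary cones. The fact that predictions are bounded on the whole state space is essential, since a single four-dimensional convex body can have all closed convex subsets of a disc as sections (Grzaślewicz, 1981).

Several ingredients have precedents. Adleman et al. (1997) and Say and Yakaryılmaz (2017) store an arbitrary set in a rotation angle. Restarting until a rare event occurs goes back to Freivalds (1981). Our gate uses these ideas to keep all probabilities nonnegative for an arbitrary cone, without disturbing the stored state. The labels in Lemma 8 are in the spirit of snowflake embeddings (Assouad, 1983). Theorem 9 is analogous to the no-programming theorem of Nielsen and Chuang (1997), and uses an extreme-ray argument of Loewy and Schneider (1975).

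## 5. Conclusion

We have shown that a family of systems has a common finite-rank host exactly when it has a common cone, and that a collection of state spaces has one exactly when its box dimension is finite. In contrast to POMDPs, linear PSRs of a fixed size have no universal environment.

These results concern representation. The options in Theorem 2 are very long, and the parameters $\alpha,\beta$ are exact real numbers. We do not know the least rank at which universality fails for fixed action and observation sets; it lies between 3 and 44. We also do not know whether the first statement of Theorem 5 has an analogue for processes without actions.

## Appendix

**Constructing the Gate:** The parameter $\beta$ selects a sparse sequence of times. At each of them, $\alpha$ names one word of $L$.

**Lemma 6.** *For every set $L$ of words containing $\emptyset$, there are $\alpha,\beta$ for which (1) holds.*

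*Proof.* List $L$ as $w_1,w_2,\dots$, with each word occurring infinitely often and $|w_j|<j$. Let $q_1=4$ and $q_{j+1}=8^{q_j}q_j$. These are powers of two, and $q_j\ge4j$. Define
$$\beta=\sum_j\frac1{q_j},\qquad\alpha=\sum_j\frac{m_j}{q_{j+1}},\qquad m_j=\Big\lfloor8^{q_j}\,\frac{\arccos\kappa(w_j)}{2\pi}\Big\rfloor .$$
Then $q_j\beta=p_j+t_j$, where $p_j$ is an odd integer and $0<t_j\le2\cdot8^{-q_j}$. Since $m_i/q_{i+1}\le1/q_i$, the number $q_j\alpha$ equals an integer plus $m_j8^{-q_j}$ plus a term in $[0,t_j]$. Therefore
$$|\cos2\pi q_j\alpha-\kappa(w_j)|\le13\cdot8^{-q_j}\le10^{-|w_j|}/50,\tag{2}$$
and $32^{q_j}\sin^2\pi q_j\beta\le40\cdot2^{-q_j}$. For $w\in L$, it follows that $g(w,q_j)\to0$ along the indices with $w_j=w$.

Now let $w\notin L$. We must show that the bracket in the definition of $g$ is at least $100^{-|w|}/2500$. If $s=0$, it is at least $(4/9)^2$.

Suppose $s=q_j$, and let $\ell=\min(|w|,|w_j|)$. The decimal expansions of $\kappa(w)$ and $\kappa(w_j)$ use only the digits $0,\dots,5$, and they differ within the first $\ell+1$ places. Hence
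$$|\kappa(w)-\kappa(w_j)|\ge\tfrac49\,10^{-\ell-1}\ge10^{-\ell}/25 .$$
By (2), $|\kappa(w)-\cos2\pi s\alpha|\ge10^{-|w|}/50$, as required.

For any other $s$, take the least $j$ with $s<2q_j$. Then $q_j$ does not divide $sp_j$, and $st_j/q_j<2t_j\le1/(2q_j)$. So $s\beta$ is at distance at least $1/(2q_j)$ from the integers, and $\sin^2\pi s\beta\ge q_j^{-2}$. If $j=1$, then $q_j^2=16\le32^s$. If $j>1$, then $q_{j-1}\le s/2$, so $q_j^2\le8^ss^2/4\le32^s$. In both cases the bracket is at least 1. □

**Bounding the Dimension of a Common Cone:** We first show that a body realized inside a cone is determined, in a Lipschitz way, by a linear subspace.

**Lemma 7.** *Let $C$ be a cone of dimension $N$. Suppose that for every $B\in\mathcal K\subset\mathcal X_r$, it realizes all two-observation systems that $K_B$ realizes from $(1,0)$. Then $N\ge r+1$ and $d(\mathcal K)\le4N^2\log_2(72N^3)$.*

*Proof.* Fix $B\in\mathcal K$, and let $B^\circ=\{u:\langle u,v\rangle\le1\text{ for all }v\in B\}$, which lies in the unit ball. For $v\in B$, the cone $K_B$ has an instrument that emits 0 and moves to $(1,v)$. For $u\in B^\circ$, it has an instrument that, in state $(1,v)$, emits 1 with probability $(1-\langle u,v\rangle)/(r+1)$ and then moves to $(1,0)$.

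Any finitely many of these instruments form a system. Realizing it by $C$ gives states $\varphi_B(v)$ of $C$, and column vectors $\psi_B(u)$ taking values in $[0,1]$ on *all* states of $C$, such that
$$(r+1)\,\varphi_B(v)\psi_B(u)=1-\langle u,v\rangle .\tag{3}$$
Both kinds of vector range over compact sets. By Tychonoff's theorem, we can arrange (3) for all $v\in B$ and $u\in B^\circ$ at once. The right side has rank $r+1$, so $N\ge r+1$.

Choose coordinates, independent of $B$, in which $C=K_{B_0}$ for some $B_0\in\mathcal X_{N-1}$. Then $|\varphi_B|\le N$ and $|\psi_B|\le2$. In $\mathbb R^{N+r+1}$, define
$$\xi_B(v)=(\varphi_B(v),1,v),\qquad\zeta_B(u)=((r+1)\psi_B(u),-1,u).$$
Their norms are at most $2N$ and $3N$. Let $P_B$ be the orthogonal projection onto the span of the $\xi_B(v)$. By (3), it annihilates every $\zeta_B(u)$.

Now take $B,B'\in\mathcal K$, $v\in B$ and $u\in(B')^\circ$. Since $\varphi_B(v)\psi_{B'}(u)\ge0$,
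$$\langle u,v\rangle-1\le\langle\xi_B(v),\zeta_{B'}(u)\rangle=\langle\xi_B(v)(P_B-P_{B'}),\zeta_{B'}(u)\rangle\le6N^2\|P_B-P_{B'}\| .$$
Thus $B\subset(1+6N^2\|P_B-P_{B'}\|)B'$. By symmetry,
$$d_H(B,B')\le6N^3\|P_B-P_{B'}\| .$$
The projections lie in the unit ball of a normed space of dimension at most $4N^2$. For $t\le1$, this ball is covered by $(3/t)^{4N^2}$ balls of radius $t$. Taking $t=\varepsilon/(12N^3)$ partitions $\mathcal K$ into at most $(36N^3/\varepsilon)^{4N^2}$ parts of diameter at most $\varepsilon$. For $\varepsilon\le1/2$ this gives the bound. □

For the converse we attach a label to each body. Reading a state with the wrong label will shrink it enough to keep it valid.

**Lemma 8.** *Let $\mathcal K\subset\mathcal X_r$ and $d=d(\mathcal K)<\infty$. There is a cone of dimension at most $c\,r^3d\log2r$, with $c$ an absolute constant, that realizes every system realized by any $K_B$ with $B\in\mathcal K$.*

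*Proof.* We first find unit vectors $\lambda(B)$ such that
$$\langle\lambda(B),\lambda(B')\rangle\,B\subset B'\qquad\text{for all }B,B'\in\mathcal K.\tag{4}$$
Let $\delta=1/(8r)$. Choose a set $\Sigma$ of at least $\delta^{-12d}$ unit vectors in $\mathbb R^D$ whose pairwise inner products are at most $\delta$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this with $D$ at most a constant times $\delta^{-2}d\log(1/\delta)$.

For each $i\ge0$, partition $\mathcal K$ into at most $|\Sigma|^{2^i}$ parts of diameter at most $\delta^{12\cdot2^i}$. Name the parts by distinct strings in $\Sigma^{2^i}$. Concatenating the names of the parts containing $B$ gives a sequence $z_0(B),z_1(B),\dots$, and distinct bodies receive distinct sequences. Define
$$y(B)=\sum_{j\ge1}\delta^jz_j(B),\qquad\lambda(B)=\Big(\sqrt{1-|y(B)|^2}\;z_0(B),\ y(B)\Big),$$
noting that $|y(B)|\le2\delta$.

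Let $B\ne B'$, let their sequences first differ at position $j$, and write $t=\langle\lambda(B),\lambda(B')\rangle$. If $j=0$, then $|t|\le\delta+4\delta^2\le1/r$. So $tB$ lies in the unit ball, and hence in $B'$.

If $j\ge1$, take the largest $i$ with $2^{i+1}-1\le j$. The two bodies share a part at level $i$, and $j<2^{i+2}$. Thus $d_H(B,B')\le\delta^{3j}$, which gives $B\subset(1+\delta^{3j})B'$. Also,
$$|y(B)-y(B')|\ge\delta^j\Big(1-\frac{2\delta}{1-\delta}\Big)\ge\delta^j/2 .$$
Since the two bodies share $z_0$ and $t=1-|\lambda(B)-\lambda(B')|^2/2$, we obtain
$$0<1-8\delta^2\le t\le1-\delta^{2j}/8\le1-\delta^{3j}.$$
This proves (4).

Let $C$ be the closed cone generated by the points $(1,v\otimes\lambda(B))$ with $v\in B\in\mathcal K$. We regard it as a cone in its own span, with $e$ reading the first coordinate. Its dimension is at most $1+2rD$. Identify tensors with $r\times2D$ matrices, and define
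$$\iota_B(t,v)=(t,v\otimes\lambda(B)),\qquad\pi_B(t,Y)=(t,Y\lambda(B)).$$
The map $\iota_B$ sends $K_B$ into $C$, and by (4), $\pi_B$ sends $C$ into $K_B$. Both preserve the first coordinate, and $\pi_B\circ\iota_B$ is the identity. Given a realization by $K_B$, replace its initial state $b$ by $\iota_B(b)$ and each map $M_{ao}$ by $x\mapsto\iota_B(\pi_B(x)M_{ao})$. This realizes the same system by $C$. □

**Exact Views:** Let $B$ be the unit disc. Define a system $\mathcal E_\theta$ on $K_B$ that starts at $v=(1,0)$ and has two actions. The action *turn* emits 0 and rotates $v$ by $\theta$. The action *look* emits 1 with probability $(1+v_1)/2$, emits 0 otherwise, and returns to the initial state. By Theorem 2, one system hosts all the $\mathcal E_\theta$.

The next proof uses two classical facts. A linear map preserving a closed pointed cone with nonempty interior has its spectral radius as an eigenvalue (Berman & Plemmons, 1994). By Levitzki's theorem, in a semigroup of nilpotent $n\times n$ matrices every product of $n$ elements is zero (Radjavi & Rosenthal, 2000).

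**Theorem 9.** *A finite-rank system has $\mathcal E_\theta$ as an exact view for only countably many $\theta$.*

*Proof.* Realize the system by a cone $K$, and suppose $\mathcal E_\theta$ is a view. Let $T$ be the matrix from Lemma 1 for the turn option and observation 0. Then $T=\sum_iX_i$, where each $X_i$ is a positive multiple of some $M_h$. The powers of $T$ are bounded. The sequence $(1+\cos k\theta)/2$ has the form $bT^k\psi$, so $\exp(\mathrm i\theta)$ is an eigenvalue of $T$.

Let $\Pi$ be the spectral projection for the eigenvalues of modulus one, and let $V$ be its range. Along some sequence $k\to\infty$ we have $T^k\to\Pi$. Thus $K'=K\cap V=K\Pi$ spans $V$. Both $T|_V$ and its inverse, which is the limit of $T^{k-1}|_V$, preserve $K'$.

Let $\mathcal A$ be the algebra of linear maps on $V$ for which every extreme ray of $K'$ is spanned by an eigenvector. The extreme rays span $V$. So $V$ is the direct sum of the joint eigenspaces of $\mathcal A$, and each of these is spanned by extreme rays. Since $T$ permutes the extreme rays, it permutes the joint eigenspaces.

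Replace $T$ by a power that preserves each joint eigenspace, and $\theta$ by the corresponding multiple. The new $T$ is a sum of the same form. One joint eigenspace $V_1$ carries the eigenvalue $\exp(\mathrm i\theta)$ of $T$. By the first fact above, applied to $K'\cap V_1$, it also carries the eigenvalue 1.

For a word $u$ in the indices $i$, let $X_u$ be the corresponding product. Both $X_u$ and $T^{|u|}-X_u$ preserve $K$. Hence, on $V$, both $Y=X_u\Pi\,(T|_V)^{-|u|}$ and $I-Y$ preserve $K'$. By the definition of an extreme ray, $Y\in\mathcal A$. So there are scalars $a(u)$ with
$$xX_u\Pi=a(u)\,xT^{|u|}\quad(x\in V_1),\qquad\sum_{|u|=k}a(u)=1\quad\text{for all }k .$$
Taking $x$ to be the two eigenvectors shows that both $a(u)$ and $a(u)\exp(\mathrm i|u|\theta)$ have the form $xX_uy$, for fixed complex vectors $x,y$.

The function $a$ is nonzero on arbitrarily long words. By Levitzki's theorem, in a minimal linear representation of $a$ some nonempty word $v$ has a matrix that is not nilpotent. By minimality, there are words $u,u'$ such that $a_k=a(uv^ku')$ is nonzero for infinitely many $k$.

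For large $k$, both $a_k$ and $a_k\exp(\mathrm ik|v|\theta)$ are nonzero exponential polynomials whose bases are nonzero eigenvalues of $X_v$. Such expressions are unique. Therefore $\exp(\mathrm i|v|\theta)$ is a ratio of two nonzero eigenvalues of some $M_h$. There are only countably many such ratios, so there are only countably many possible values of the original angle. □
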